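\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{a4}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\rR}{\mathrel{R}}
\newcommand{\rP}{\mathrel{P}}
\newcommand{\rRh}{\mathrel{R_h}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Bot}{bot}

\title{Measurable Comparisons of Infinite Utility Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Borel set of infinite utility streams admits a complete and transitive Borel relation that respects Pareto dominance up to finite permutations if and only if no lottery on the set dominates itself. Under any Borel prior, the largest probability of such a set is one minus the largest probability with which a random stream can be strictly improved by a change that is always a weak improvement and preserves its distribution. We also determine the priors under which such preferences on all streams can be measurable, and how often a measurable preorder that respects dominance can strictly compare two independent draws. The results hold for every Borel dominance criterion.
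\end{abstract}

\section*{Introduction}

Consider a planner who must rank infinite streams of utilities, with one entry for each generation. She cares about everyone, so a Pareto improvement should count as a strict improvement. She is impartial, so it should make no difference when finitely many generations trade places. Call complete and transitive preferences with these two properties ethical. Since she hopes to use her preferences, she also wants to be able to describe them. At the very least, they should be measurable.

Ethical preferences exist \citep{Svensson1980}, but they are neither continuous \citep{Diamond1965} nor representable by a utility function \citep{BasuMitra2003}. As \citet{FleurbaeyMichel2003} suspected, they cannot be described explicitly. They give rise to non-measurable sets \citep{Zame2007}, non-Ramsey sets \citep{Lauwers2010,Dubey2011}, and sets without the Baire property \citep{DubeyLaguzzi2023}.\footnote{Similar results have been obtained case by case for other axioms; \citet{DubeyLaguzzi2026} is a recent example. \citet{FataliniSerafin2026} show that ethical preferences can exist without a free ultrafilter on $\N$.} Zame also asked how often two independently and uniformly drawn streams can be strictly compared. \citet{GreineckerNielsen2025} corrected his answer: with the axiom of choice, this can happen almost always. For measurable relations, it remains true that it happens almost never.

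These results concern all streams with values in a given set, and priors under which utilities are independent and identically distributed. A planner will usually face a smaller set of streams and hold other beliefs. We determine for which Borel sets and for which priors the impossibility persists. There is only one obstacle, and it is an elementary one.

To see it, let the utilities be zero or one according to the tosses of a fair coin. Wait until the zeros first outnumber the ones, which happens almost surely, and reverse the outcome of every toss up to that date. By the reflection principle, the new stream has the same distribution as the old one. But it has an additional one before the two streams merge, so it is a Pareto improvement on a finite permutation of the old stream. The lottery dominates itself.

Theorem \ref{domain} shows that a Borel set of streams admits Borel ethical preferences exactly when it carries no such lottery. So if a planner can rank the lotteries on the set in any way that respects dominance, then she can rank the streams without the axiom of choice. If she cannot, all three kinds of irregular sets appear together. Theorem \ref{prior} splits every prior into a part on which Borel ethical preferences exist and a part that can be strictly improved into itself. Theorem \ref{pairs} answers Zame's question for every prior. It gives the largest probability of a strict comparison by a measurable relation and says when ethical preferences on all streams can be measurable. Under an exchangeable prior with an atomless mixing distribution, for example, they can be measurable and strictly compare almost all pairs.

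The closest mathematical results come from two other literatures. Building on \citet{HMS1988}, \citet{Kanovei1998} characterized by a forbidden configuration the Borel preorders that have a complete Borel extension with no new indifferences. Our Lemma \ref{odometer} adapts his dichotomy to extensions that may add indifferences, using the method of \citet{Miller2012}. In optimal transport, \citet{BianchiniCaravenna2009} showed, in our terms, that no lottery dominates itself under a complete Borel preorder. That is the easy direction of Theorems \ref{domain} and \ref{prior}; we supply the converses.\footnote{For closed partial orders, no lottery dominates itself; see \citet{Fritz2018}. Other conflicts between Pareto and dominance principles under risk are discussed by \citet{HongRussell2025}.}

\section*{Preliminaries and Main Results}

Let $X$ be a Polish space. We identify relations with their graphs. A \emph{preorder} is a reflexive and transitive relation $\succeq$, with asymmetric part $\succ$, and a \emph{preference relation} is a complete preorder. A set is \emph{analytic} if it is empty or a continuous image of $\N^\N$. Borel sets and their images under Borel maps are analytic. Analytic sets are measurable for the completion of every finite Borel measure, and disjoint analytic sets can be separated by a Borel set \citep[Theorems 21.10 and 14.7]{Kechris1995}.

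A \emph{(dominance) criterion} consists of an analytic preorder $R$ on $X$ and an irreflexive analytic relation $P\subseteq R$ such that $w\rR x\rP y\rR z$ implies $w\rP z$. The criterion is \emph{Borel} if $R$ and $P$ are. A preorder $\succeq$ on $D\subseteq X$ is \emph{ethical} if, for all $x,y\in D$,
\[x\rR y\ \text{ implies }\ x\succeq y,\qquad\text{and}\qquad x\rP y\ \text{ implies }\ x\succ y.\]
We fix a criterion throughout.

The leading example is the \emph{Suppes--Sen criterion} on $X=[0,1]^\N$ or $X=\{0,1\}^\N$. Here $x\rR y$ means that $x\geq\sigma(y)$ coordinatewise for some permutation $\sigma$ of finitely many coordinates, and $x\rP y$ means that $\sigma$ can be chosen so that also $x\neq\sigma(y)$. This criterion is Borel. On a set closed under finite permutations, a preference relation is ethical for it exactly when it satisfies the strict Pareto criterion and is indifferent between each stream and its finite permutations.

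A \emph{lottery}, or \emph{prior}, on a Borel set $D$ is a Borel probability measure concentrated on $D$. A \emph{coupling} of two finite measures is a measure on $X\times X$ that has them as its first and second marginal. A lottery $\mu$ \emph{weakly dominates} a lottery $\nu$ if some coupling $\pi$ of $\mu$ and $\nu$ satisfies $\pi(R)=1$. It \emph{dominates} $\nu$ if $\pi$ can be chosen so that also $\pi(P)>0$. A relation is \emph{$\mu$-measurable} if it is measurable for the completion of $\mu\otimes\mu$. We write $\mu|_B$ for the restriction of $\mu$ to $B$ and $h_*\mu$ for its image under a map $h$.

Our preferences will come from lexicographic rules. A \emph{score} is a Borel map $h=(h_\xi)_{\xi<\theta}:X\to\{0,1\}^\theta$, with $\theta$ a countable ordinal, such that $x\rR y$ implies $h(x)\geq h(y)$ in the lexicographic order. It \emph{separates} $x$ and $y$ if $h(x)\neq h(y)$, and it is \emph{strict on $D$} if it separates all $x,y\in D$ with $x\rP y$. In that case, comparing scores defines an ethical preference relation on $D$, which is Borel if $D$ is.

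There are two ways to refine scores. First, the concatenation of a sequence of scores is a score, and it separates every pair that one of its terms separates. Second, let
\[R_h=\{(x,y)\in R\mid h(x)=h(y)\},\]
and call $U\subseteq X$ an \emph{$h$-upper set} if $y\in U$ and $x\rRh y$ imply $x\in U$. For every Borel $h$-upper set $U$, appending its indicator gives a score $(h,1_U)$. When $h$ is constant, $R_h=R$ and we simply speak of \emph{upper sets}. The first lemma is a separation principle that goes back to \citet{HMS1988}.

\begin{lemma}\label{separation}
Let $h$ be a score and let $A$ and $B$ be analytic sets such that $A\times B$ is disjoint from $R_h$. Then some Borel $h$-upper set contains $B$ and is disjoint from $A$.
\end{lemma}
\begin{proof}
The analytic set $L=\{y\mid x\rRh y\text{ for some }x\in A\}$ contains $A$ and is disjoint from $B_0=B$. If the analytic set $B_n$ is disjoint from $L$, then by transitivity so is the analytic set $\{x\mid x\rRh y\text{ for some }y\in B_n\}$. Let $B_{n+1}$ be a Borel superset of the latter that is disjoint from $L$. Then $\bigcup_{n\geq1}B_n$ is as required.
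\end{proof}

For a lottery $\mu$, let $\bar h(\mu)=(\int h_\xi\,d\mu)_{\xi<\theta}$ be its expected score. We order expected scores lexicographically, too.

\begin{lemma}\label{expected}
Let $h$ be a score and $\pi$ a coupling of lotteries $\mu$ and $\nu$ with $\pi(R)=1$. Then either $h(x)=h(y)$ for $\pi$-almost all $(x,y)$, or $\bar h(\mu)>\bar h(\nu)$.
\end{lemma}
\begin{proof}
If the first alternative fails, there is a least $\xi$ such that $h_\xi(x)\neq h_\xi(y)$ with positive probability. The countably many earlier coordinates agree almost surely. Hence $h_\xi(x)\geq h_\xi(y)$ almost surely, and $\int h_\xi\,d\mu>\int h_\xi\,d\nu$.
\end{proof}

Let $C=\{0,1\}^\N$ carry the fair coin-flipping measure $\lambda$. For $a\in C$, define $a+1$ by binary addition with carry to the right: the initial block $1\cdots10$, which may consist of a single $0$, is replaced by $0\cdots01$. The sequence $1^\infty$ of ones is sent to the sequence of zeros. The same rule defines $s+1$ for strings $s\in\{0,1\}^n$ other than $1^n$. The map $a\mapsto a+1$ is a homeomorphism that cyclically permutes the $2^n$ cylinders of each length $n$, so it preserves $\lambda$.

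\begin{lemma}\label{odometer}
If no score is strict on the Borel set $D$, there is a continuous map $\phi:C\to D$ such that $\phi(a+1)\rP\phi(a)$ for all $a\neq1^\infty$.
\end{lemma}
\begin{proof}
The set $P\cap(D\times D)$ is nonempty, since constant scores are not strict. Fix a compatible complete metric on $\N^\N$ and continuous surjections
\[(e^+,e^-):\N^\N\to P\cap(D\times D)\qquad\text{and}\qquad r:\N^\N\to R.\]
An \emph{$n$-ladder} $\ell$ consists of points $u_s\in\N^\N$ for $s\in\{0,1\}^n$ and $v_s\in\N^\N$ for $s\in\{0,1\}^n\setminus\{1^n\}$ such that
\begin{equation}\label{rung}
r(v_s)=\big(e^-(u_{s+1}),e^+(u_s)\big).
\end{equation}
Thus a ladder lists $2^n$ strict improvements, each starting weakly above the end of the previous one. Put $\Bot(\ell)=e^-(u_{0^n})$ and $\Top(\ell)=e^+(u_{1^n})$. The $n$-ladders form a closed subset $L_n$ of a finite power of $\N^\N$, which we give the maximum metric. Sorting strings by their last digit, we see that an $(n+1)$-ladder $\ell$ amounts to two $n$-ladders $\ell^0$ and $\ell^1$ and a point $v_{1^n0}$ that witnesses $\Bot(\ell^1)\rR\Top(\ell^0)$.

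Call a Borel set $A\subseteq L_n$ \emph{small} if a single score separates $\Top(\ell)$ and $\Bot(\ell)$ for all $\ell\in A$, and \emph{large} otherwise. By concatenation, countable unions of small sets are small. By assumption, $L_0$ is large.

We claim that if $A\subseteq L_n$ is large, so is $A^*=\{\ell\in L_{n+1}\mid\ell^0,\ell^1\in A\}$. Suppose that the score $h$ shows $A^*$ to be small. Let $A'$ be the set of ladders in $A$ whose top and bottom $h$ does not separate. If $\ell^0,\ell^1\in A'$ satisfied $\Bot(\ell^1)\rRh\Top(\ell^0)$, they would combine to a ladder in $A^*$ whose top and bottom have the same score. So $\Bot(A')\times\Top(A')$ is disjoint from $R_h$. By Lemma \ref{separation}, some Borel $h$-upper set $U$ contains $\Top(A')$ and is disjoint from $\Bot(A')$. The score $(h,1_U)$ then shows $A$ to be small. This proves the claim.

Each $L_n$ is a countable union of Borel sets of diameter at most $2^{-n}$. We can therefore choose large sets $A_n\subseteq L_n$ of diameter at most $2^{-n}$ with $A_{n+1}\subseteq A_n^*$. Large sets are nonempty, so we can pick a ladder in each $A_n$, with entries $u^n_s$ and $v^n_s$. Write $a|n$ for the first $n$ digits of $a\in C$. Both halves of the ladder picked in $A_{n+1}$ lie in $A_n$, so $u^{n+1}_{a|(n+1)}$ is within $2^{-n}$ of $u^n_{a|n}$. Hence $u^n_{a|n}$ converges uniformly to a continuous function $u(a)$.

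If $a\neq1^\infty$, then $a|n\neq1^n$ and $(a+1)|n=(a|n)+1$ for all large $n$, and $v^n_{a|n}$ converges to some $v(a)$ for the same reason. Taking limits in \eqref{rung} gives
\[e^-(u(a+1))\rR e^+(u(a))\rP e^-(u(a)).\]
So $\phi=e^-\circ u$ is as required.
\end{proof}

A family of infinite subsets of $\N$ is \emph{non-Ramsey} if every infinite set has an infinite subset inside the family and one outside of it. We can now state our first result.

\begin{theorem}\label{domain}
For every criterion and every Borel set $D\subseteq X$, the following are equivalent.
\begin{enumerate}
\item[(a)] No lottery on $D$ dominates itself.
\item[(b)] Some score is strict on $D$.
\item[(c)] There is a Borel ethical preference relation on $D$.
\item[(d)] For each lottery $\mu$ on $D$, there is a $\mu$-measurable ethical preference relation on $D$.
\item[(e)] There is a preference relation on the lotteries on $D$ that satisfies the independence axiom and for which weak dominance implies weak preference and dominance implies strict preference.
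\end{enumerate}
If these conditions fail, the strict part of every ethical preference relation on $D$ has a continuous preimage that is not measurable, one that lacks the Baire property, and one that is non-Ramsey.
\end{theorem}
\begin{proof}
Clearly, (b) implies (c), (c) implies (d), and (e) implies (a). If $h$ is strict on $D$, ranking lotteries by the affine map $\bar h$ satisfies independence, and it respects both forms of dominance by Lemma \ref{expected}. So (b) implies (e).

Now assume that (b) fails. Take $\phi$ from Lemma \ref{odometer} and let $\mu=\phi_*\lambda$. The distribution of $(\phi(a+1),\phi(a))$ under $\lambda$ is a coupling of $\mu$ with itself that is concentrated on $P$. So (a) fails.

The rest follows the arguments of \citet{Zame2007} and \citet{Lauwers2010}. Let $\succeq$ be any ethical preference relation on $D$. Let $C_0$ consist of the sequences in $C$ that are not eventually constant. This set is invariant under adding and subtracting $1$, and its complement is countable. Put
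\[G=\{(a,b)\in C_0\times C_0\mid\phi(a)\succ\phi(b)\}.\]
If $a,b\in C_0$ and $(b,a)\notin G$, then $(a+1,b)\in G$. So $G$ is neither null nor meager. Since $G$ is disjoint from its mirror image, its complement is neither null nor meager.

On the other hand, $(a,b)\in G$ implies $(a+j,b-k)\in G$ for all $j,k\geq0$. If $V$ and $W$ are cylinders of length $n$, the sets $(V+j)\times(W-k)$ with $0\leq j,k<2^n$ partition $C\times C$. If $G$ were measurable, then for each $\epsilon>0$ it would fill a fraction $1-\epsilon$ of some such $V\times W$, and hence of $C\times C$. If $G$ had the Baire property, it would be comeager in some such $V\times W$, and hence in $C\times C$. So $G$ has neither property. In particular, $\succeq$ is not $\mu$-measurable, and (d) fails.

Finally, for an infinite set $N=\{n_1<n_2<\cdots\}$, let $a^N\in C_0$ have as its $k$th digit the parity of $\#\{i\mid n_i\leq k\}$, and let $b^N$ have the opposite digits. Put $x^N=\phi(a^N)$ and $y^N=\phi(b^N)$. If two elements of $C_0$ differ in finitely many digits, the one with a $1$ in the last such digit arises from the other by repeatedly adding $1$. For $M=N\setminus\{n_i\}$, the sequences $a^M$ and $b^N$ differ exactly in the digits before $n_i$, and so do $b^M$ and $a^N$. For $i=2$, this gives $x^M\succ y^N$ and $x^N\succ y^M$, so $y^N\succeq x^N$ implies $x^M\succ y^M$. For $i=3$, it gives $y^N\succ x^M$ and $y^M\succ x^N$, so $x^N\succ y^N$ implies $y^M\succ x^M$. Hence $\{N\mid x^N\succ y^N\}$ is non-Ramsey.
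\end{proof}

A planner with a given prior may be content to rank the streams in a set of high probability. Theorem \ref{domain} does not tell her whether she can, since the lottery it produces may be singular to her prior. We need a different argument. It uses the following consequence of the duality theorem of \citet{Kellerer1984}, which is Proposition 2.1 of \citet{BGMS2009} after rescaling.

\begin{lemma}\label{kellerer}
Let $\alpha$ and $\beta$ be finite Borel measures on $X$ and let $E\subseteq X\times X$ be Borel. Then either some nonzero measure concentrated on $E$ has marginals bounded by $\alpha$ and $\beta$, or there are Borel sets $A$ and $B$ with $\alpha(X\setminus A)=\beta(X\setminus B)=0$ such that $A\times B$ is disjoint from $E$.
\end{lemma}

Call a score $h$ \emph{saturated} for a prior $\mu$ if every Borel $h$-upper set agrees, up to a $\mu$-null set, with $h^{-1}(V)$ for some Borel set $V$. Within the levels of a saturated score, mass can be moved freely along $R$.\footnote{For related coupling theorems for equivalence relations, see \citet{Jaffe2022}.}

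\begin{lemma}\label{transport}
Let the criterion be Borel. Every prior $\mu$ has a saturated score. If $h$ is saturated for $\mu$ and $\alpha,\beta\ll\mu$ are finite measures with $h_*\alpha=h_*\beta$, then some coupling of $\alpha$ and $\beta$ is concentrated on $R_h$.
\end{lemma}
\begin{proof}
Let $(f_k)$ be dense in the unit ball of $L^2(\mu)$, and assign to each score $h$ the value $\sum_k2^{-k}\|\mathbb{E}_\mu[f_k\mid h]\|_2^2$. Refining a score cannot lower any term of this sum. So the concatenation $h$ of a maximizing sequence of scores has maximal value. If $U$ is a Borel $h$-upper set, then $(h,1_U)$ has the same value. Conditioning on $h$ and on $(h,1_U)$ are nested orthogonal projections, so they must agree on each $f_k$, and hence everywhere. Thus $1_U=\mathbb{E}_\mu[1_U\mid h]$ almost surely, and $h$ is saturated.

For the second claim, choose measures $\pi_1,\pi_2,\ldots$ concentrated on $R_h$ such that the marginals of each partial sum are bounded by $\alpha$ and $\beta$. At each step, give $\pi_k$ at least half the supremum of the masses that are still possible. Let $\pi=\sum_k\pi_k$, and let $\alpha'$ and $\beta'$ be what remains of $\alpha$ and $\beta$ after subtracting the marginals of $\pi$. Since $\pi$ is concentrated on $R_h$, we have $h_*\alpha'=h_*\beta'$.

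The masses of the $\pi_k$ tend to zero, so no nonzero measure on $R_h$ has marginals bounded by $\alpha'$ and $\beta'$. By Lemmas \ref{kellerer} and \ref{separation}, some Borel $h$-upper set $U$ satisfies $\alpha'(U)=0$ and $\beta'(X\setminus U)=0$. By saturation and absolute continuity, $\alpha'(U)=\beta'(U)$. Hence $\beta'=0$, and then $\alpha'=0$.
\end{proof}

\begin{lemma}\label{split}
Let the criterion be Borel and let $h$ be saturated for $\mu$. There is a Borel set $D$ such that $h$ is strict on $D$ and some coupling of $\mu|_{X\setminus D}$ with itself is concentrated on $P$.
\end{lemma}
\begin{proof}
Consider the finite measures $\gamma$, including zero, that are concentrated on $P\cap R_h$ and have marginals $\gamma_1,\gamma_2\ll\mu$. For such $\gamma$, the measure $h_*\gamma_1=h_*\gamma_2$ has a Borel density $f_\gamma$ with respect to $h_*\mu$. Let $B_\gamma=\{x\mid f_\gamma(h(x))>0\}$. Summing a suitably rescaled maximizing sequence, we obtain a $\gamma$ for which $\mu(B_\gamma)$ is maximal. Write $B=B_\gamma$.

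No nonzero measure on $P\cap R_h$ has both marginals bounded by $\mu|_{X\setminus B}$, for adding it to $\gamma$ would increase $\mu(B_\gamma)$. By Lemma \ref{kellerer}, there is a Borel set $D\subseteq X\setminus B$ with $\mu(D)=1-\mu(B)$ such that $D\times D$ is disjoint from $P\cap R_h$. So $h$ is strict on $D$, and $\mu|_{X\setminus D}=\mu|_B$.

Let $\gamma'$ have density $1/f_\gamma(h(x))$ with respect to $\gamma$. Its marginals $\gamma_1'$ and $\gamma_2'$ are absolutely continuous with respect to $\mu$, and
\[h_*\gamma_1'=h_*\gamma_2'=h_*(\mu|_B).\]
By Lemma \ref{transport}, there are a coupling of $\mu|_B$ and $\gamma_1'$ and a coupling of $\gamma_2'$ and $\mu|_B$, both concentrated on $R$. Glue them to the two sides of $\gamma'$ by means of regular conditional distributions. The result is a measure on quadruples with $w\rR x\rP y\rR z$ whose $w$-marginal and $z$-marginal both equal $\mu|_B$. Its $(w,z)$-marginal is concentrated on $P$.
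\end{proof}

\begin{theorem}\label{prior}
Let the criterion be Borel and let $\mu$ be a prior on $X$. Among the Borel sets that admit a Borel ethical preference relation, there is one, $D_\mu$, that contains each of the others up to a $\mu$-null set. It satisfies
\[\mu(D_\mu)=1-\max\big\{\pi(P)\mid\pi\text{ is a coupling of $\mu$ with itself and }\pi(R)=1\big\}.\]
In particular, some Borel set of probability one admits a Borel ethical preference relation if and only if $\mu$ does not dominate itself. For the Suppes--Sen criterion, $D_\mu$ can be taken to be closed under finite permutations.
\end{theorem}
\begin{proof}
Let $D_\mu$ be the set that Lemma \ref{split} provides for any saturated score. Adding the diagonal coupling of $\mu|_{D_\mu}$ to the coupling from that lemma, we obtain a coupling $\pi^*$ of $\mu$ with itself such that $\pi^*(R)=1$ and $\pi^*(P)=1-\mu(D_\mu)$.

Let $D$ be any Borel set that admits a Borel ethical preference relation. By Theorem \ref{domain}, some score $g$ is strict on $D$. The set
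\[Z=\{x\mid x\rP y\text{ and }g(x)=g(y)\text{ for some }y\in D\}\]
is analytic, and $D\times Z$ is disjoint from $R_g$ because $g$ is strict on $D$. By Lemma \ref{separation}, some Borel $g$-upper set $U$ contains $Z$ and is disjoint from $D$. The score $(g,1_U)$ separates every pair in $P\cap(X\times D)$. So Lemma \ref{expected} gives
\[\pi\big(P\cap(X\times D)\big)=0\]
for every coupling $\pi$ of $\mu$ with itself such that $\pi(R)=1$. Taking $\pi=\pi^*$ shows that $\mu(D\setminus D_\mu)=0$. Taking $D=D_\mu$ shows that $\pi(P)\leq1-\mu(D_\mu)$.

For the Suppes--Sen criterion, scores and the relation $P$ are unaffected by finite permutations of their arguments. A score that is strict on $D_\mu$ is therefore strict on the Borel set $\bigcup_\sigma\sigma(D_\mu)$, which can exceed $D_\mu$ only by a null set.
\end{proof}

We turn to two independent draws from $\mu$. Let $\mathcal{U}$ be the $\sigma$-algebra generated by the Borel upper sets. Let $(A_i)$ list the atoms of $\mu$ on $\mathcal{U}$ up to null sets. There are at most countably many, and there may be none. Put
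\[c(\mu)=\sum_i\mu(A_i)^2.\]

\begin{theorem}\label{pairs}
Let the criterion be Borel and let $\mu$ be a prior on $X$.
\begin{enumerate}
\item[(a)] The strict part of every ethical preorder on $X$ has inner $\mu\otimes\mu$-measure at most $(1-c(\mu))/2$.
\item[(b)] The largest probability with which a $\mu$-measurable ethical preorder on $X$ strictly compares two independent draws is $1-c(\mu)$. It is attained by a Borel preorder.
\item[(c)] A $\mu$-measurable ethical preference relation on $X$ exists if and only if none of the lotteries $\mu(\cdot\mid A_i)$ dominates itself. One that strictly compares almost all pairs exists if and only if $c(\mu)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The measure algebra of $\mu$ is separable, so some sequence $(U_k)$ of Borel upper sets generates $\mathcal{U}$ up to null sets. Let $h$ be the score $(1_{U_k})_{k\in\N}$. We can take the $A_i$ to be the level sets of $h$ that have positive measure. Two independent draws then have the same score with probability $c(\mu)$. Write $\mu_i=\mu(\cdot\mid A_i)$. Every Borel upper set has $\mu_i$-measure zero or one.

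(a) Let $\succeq$ be an ethical preorder and $E$ a Borel subset of its strict part. We claim that $(\mu_i\otimes\mu_i)(E)=0$. Otherwise, the Borel set $A$ of all $x$ whose section $E_x$ has positive $\mu_i$-measure has positive $\mu_i$-measure itself. The analytic set
\[E'=\{(x,z)\mid y\rR z\text{ for some }y\in E_x\}\]
is contained in $\succ$. For $x\in A$, the section $E'_x$ has $\mu_i$-measure one. Indeed, if a Borel set $Z$ of positive measure were disjoint from it, Lemma \ref{separation} would give a Borel upper set that contains $Z$ and is disjoint from $E_x$, and its measure would be neither zero nor one. By Fubini's theorem, $E'$ contains almost all of $A\times A$. It then contains a pair together with its mirror image, which is impossible.

So $E$ and its mirror image are disjoint sets of equal measure that lie, up to null sets, outside of $\bigcup_iA_i\times A_i$. This proves (a).

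(b) The upper bound follows from (a). Let $x\succeq y$ mean that $h(x)>h(y)$ or $x\rR y$. This is a Borel ethical preorder, and it strictly compares all pairs with different scores.

(c) Let $\succeq$ be a $\mu$-measurable ethical preference relation. By the claim in (a), almost all pairs in $A_i\times A_i$ are indifferent. By Fubini's theorem, $\mu_i$ is concentrated on a Borel set $F$ within a single indifference class. Every coupling of $\mu_i$ with itself is concentrated on $F\times F$, which is disjoint from $P$. So $\mu_i$ does not dominate itself.

Conversely, suppose that no $\mu_i$ dominates itself. A constant score is saturated for $\mu_i$. So Lemma \ref{split} gives Borel sets $F_i\subseteq A_i$ with $\mu_i(F_i)=1$ such that $F_i\times F_i$ is disjoint from $P$. Let $x\succeq_0y$ mean that
\[h(x)>h(y),\quad\text{or}\quad x\rR y,\quad\text{or}\quad x\rR z\text{ and }z'\rR y\text{ for some $i$ and }z,z'\in F_i.\]
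Each alternative implies $h(x)\geq h(y)$, and two consecutive uses of the third with different indices give a strict inequality. It follows that $\succeq_0$ is transitive. If $x\rP y$, then $y\succeq_0x$ could hold only by the third alternative, which would give $z'\rR x\rP y\rR z$ with $z,z'\in F_i$. This is impossible, so $\succeq_0$ is ethical.

Apply the extension theorem of \citet{Szpilrajn1930} to the indifference classes of $\succeq_0$. The resulting ethical preference relation follows $h$ on pairs with different scores and is indifferent on each $F_i\times F_i$. This accounts for almost all pairs. So the relation is $\mu$-measurable and strictly compares a set of pairs of measure $1-c(\mu)$. Together with (b), this also proves the last statement.
\end{proof}

For exchangeable priors, all of these quantities can be computed. By de Finetti's theorem, such a prior has the form $\mu=\int p^\N\,d\rho(p)$, where $\rho$ describes the uncertainty about the common distribution $p$ of the utilities. Zame's prior is a case without such uncertainty.

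\begin{corollary}
For the Suppes--Sen criterion and $\mu=\int p^\N\,d\rho(p)$, we have
\[c(\mu)=\sum_p\rho(\{p\})^2\qquad\text{and}\qquad\mu(D_\mu)=\rho(\{p\mid p\text{ is a point mass}\}).\]
A $\mu$-measurable ethical preference relation on $X$ exists if and only if every $p$ with $\rho(\{p\})>0$ is a point mass.
\end{corollary}
\begin{proof}
For each rational $q$, the upper density of $\{n\mid x_n>q\}$ is monotone with respect to $R$, and hence $\mathcal{U}$-measurable. These densities determine $p$ almost surely. Conversely, Borel upper sets are invariant under finite permutations, so each has $p^\N$-measure zero or one by the Hewitt--Savage law. Thus $\mathcal{U}$ is generated by $p$ up to null sets, and the $\mu_i$ are the measures $p^\N$ with $\rho(\{p\})>0$.

If $p$ is a point mass, $p^\N$ is concentrated on one constant stream and does not dominate itself. Suppose $p$ is not a point mass. A constant score is saturated for $p^\N$, so we can take $D_{p^\N}$ to be closed under finite permutations and to contain no pair in $P$. Its measure is zero or one. By Fubini's theorem, a set of measure one contains two streams that differ exactly in the first coordinate. So the measure is zero. By Theorem \ref{prior}, $p^\N$ dominates itself, and every Borel set that admits a Borel ethical preference relation is $p^\N$-null. Since the constant streams admit such a relation, the formula for $\mu(D_\mu)$ follows. The last claim follows from Theorem \ref{pairs}.
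\end{proof}

\section*{Discussion}

Theorem \ref{domain} applies to any consistent list of axioms that demand weak preference on an analytic set of pairs in $D$ and strict preference on another. One lets $R$ be the preorder these pairs generate and lets $P$ collect the chains with at least one strict step. This covers weak Pareto, Hammond equity, the Pigou--Dalton principle, and anonymity with respect to any analytic set of permutations. It does not cover conditional axioms such as stationarity or separability. The proof uses only the axiom of dependent choice. For the axioms it covers, there is thus no need to derive non-measurable, non-Baire, and non-Ramsey sets separately. A single lottery that dominates itself yields all three, and if there is no such lottery, a Borel solution exists.

The positive results have limits. A score is a Borel rule, but we give no algorithm for finding it. The measurable preferences of Theorem \ref{pairs}(c) follow a Borel rule on almost all pairs, but they rely on the axiom of choice for the remaining ones. The corollary shows that this distinction matters. If $\rho$ is atomless and gives probability zero to the point masses, then measurable ethical preferences can strictly compare almost all pairs, and yet no Borel set of positive probability admits Borel ethical preferences.

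Under the priors that \citet{Zame2007} considered, equity alone prevents measurable relations from making strict comparisons with positive probability. In general, the Pareto criterion adds to the indecision, which is why Theorem \ref{pairs} refers to upper sets instead of symmetric events. For an example, draw $a\in C$ from $\lambda$ and build a binary stream $x(a)$ from consecutive blocks of lengths $2,4,8,\ldots$, where the $n$th block consists of $\sum_{i=1}^na_i2^{i-1}$ ones followed by zeros. The digit $a_i$ is the limit superior, over $n$, of the $i$th lowest binary digit of the number of ones in block $n$. These limits are unaffected by finite permutations. Ranking streams lexicographically by them is therefore Borel and equitable, and it strictly compares almost all pairs. But for $a\neq1^\infty$, passing from $x(a)$ to $x(a+1)$ helps infinitely many generations and hurts only finitely many, so $x(a+1)\rP x(a)$. By the cylinder argument in the proof of Theorem \ref{domain}, every Borel upper set has probability zero or one. Under this prior, a measurable preorder that respects both equity and Pareto strictly compares almost no pairs.

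\end{document}
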